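\documentclass[10pt,a4paper,abstract=true]{scrartcl}
\usepackage[utf8]{inputenc}
\usepackage[T1]{fontenc}
\usepackage{lmodern,amssymb,amsmath,amsthm,mathtools,enumitem}
\usepackage[colorlinks=true,linkcolor=blue,citecolor=blue]{hyperref}
\KOMAoptions{DIV=12}
\setkomafont{disposition}{\bfseries}
\setlist[enumerate]{label=(\alph*),itemsep=0.1em}
\numberwithin{equation}{section}
\allowdisplaybreaks

\theoremstyle{plain}
\newtheorem{theorem}[equation]{Theorem}
\newtheorem{lemma}[equation]{Lemma}
\newtheorem{proposition}[equation]{Proposition}
\theoremstyle{definition}
\newtheorem{definition}[equation]{Definition}
\newtheorem{example}[equation]{Example}
\newtheorem{assumption}[equation]{General Assumption}
\theoremstyle{remark}
\newtheorem{remark}[equation]{Remark}
\newtheorem*{notation}{Notation}

\newcommand{\re}{\mathbb R}
\newcommand{\na}{\mathbb N}
\newcommand{\CC}{\mathbb C}
\newcommand{\EE}{\mathbb E}
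\newcommand{\NN}{\mathcal{NN}}
\newcommand{\Ecal}{\mathcal E}
\newcommand{\Kcal}{\mathcal K}
\newcommand{\Gcal}{\mathcal G}
\newcommand{\dd}{\,\mathrm d}
\newcommand{\id}{\mathrm{id}}
\newcommand{\eps}{\varepsilon}
\newcommand{\Pui}[1]{\langle\!\langle #1\rangle\!\rangle}
\DeclareMathOperator{\Ent}{Ent}

\begin{document}

\title{When is the optimal importance sampling drift\\ a feedforward neural network?}
\author{Claude}
\date{Autonomous unpublished manuscript}
\maketitle

\begin{abstract}
\noindent Optimal drifts for importance sampling are limits of feedforward neural networks. We ask when a finite network attains the optimum, and answer this question for the small-noise problem of arithmetic Asian basket calls in the Black--Scholes model. For one asset, the solution is a single $\tanh$ neuron. Although the log-payoff is not concave, we prove that this neuron is asymptotically optimal for all strikes and volatilities if and only if the expected log-return up to maturity is at least $\log 2-1$. In this range it also obeys a variance bound which involves no limit. For baskets, the answer is given by the classification of root systems. For almost all growth rates and weights, a $\tanh$ network of any depth solves the problem exactly if and only if the assets are independent. If the drift path may be a deep softplus network, an exact solution exists if and only if the covariance matrix is the Gram matrix of the simple roots of a semisimple Lie algebra. For every other covariance matrix, the solution is not even an elementary function.

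\smallskip\noindent Keywords: Asian options, Cartan matrix, feedforward neural networks, importance sampling, Onofri inequality, Toda lattice

\smallskip\noindent Subjclass: 12H05, 37J35, 60F10, 65C05, 68T07, 91G60
\end{abstract}

\section{Introduction}

Importance sampling estimates an option price $\EE[F(M)]$ by adding a drift $h$ to the driving Gaussian martingale $M$ and weighting the payoff with the likelihood ratio. The drift is taken from the Cameron--Martin space $H$ of $M$, and one would like it to minimize the second moment $V(h)$ of the estimator. In the small-noise limit, this task leads to the variational problem
\begin{equation}\label{eq:var}
\max_{g\in H}S(g),\qquad S(g)\coloneqq 2\log F(g)-\|g\|_H^2 .
\end{equation}

Arandjelovi\'c, Rheinl\"ander \& Shevchenko \cite{ARS} treat both problems with feedforward neural networks whose only input is time. They show that such networks generate dense subspaces of $H$, so that the optimum is reached as the network grows. For Asian calls on a single Black--Scholes asset, however, they obtain their numerical results with just two $\tanh$ nodes, and for baskets of $d$ assets they use $d$ nodes. A density theorem cannot say whether these choices are special, since it applies equally well to polynomials.

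This raises the question studied here: \emph{for which markets is the optimal drift exactly a finite network?} We answer it for problem \eqref{eq:var}, with the payoff and the basket model of \cite{ARS}. The answer singles out the hyperbolic tangent, separates deep from shallow networks, and is expressed in terms of Dynkin diagrams.

\subsection{Outline of the paper and main results}

Section~\ref{sec:toda} fixes the model and identifies the Euler--Lagrange equation of \eqref{eq:var} as a Toda lattice whose interaction matrix is the covariance matrix $C$ of the assets.

Section~\ref{sec:one} treats one asset, for which \eqref{eq:var} is solved by one $\tanh$ neuron. A solution of \eqref{eq:var} need not be asymptotically optimal. This requires a further global inequality, which, as pointed out in \cite[Subsection~4.1]{ARS}, one may only be able to test numerically. Theorem~\ref{thm:one} proves it for all strikes and volatilities when the expected log-return is at least $\log2-1\approx-0.307$, and shows that this constant is sharp. Theorem~\ref{thm:nonasym} deduces a bound on the actual second moment $V$, with absolute constants.

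Section~\ref{sec:basket} contains the classification. For every positive definite $C$ and almost all growth rates and weights, Theorems~\ref{thm:suff} and~\ref{thm:nec} give the following table, in which $f_h=C^{-1}\dot h$ is the integrand of a solution $h$ of \eqref{eq:var}.
\begin{center}
\begin{tabular}{lccc}
\hline
covariance matrix & $f_h$ is a $\tanh$ network & $h$ is a softplus network & $h$ is elementary\\
\hline
diagonal & yes, with $d$ nodes & yes & yes\\
other Dynkin type & no, at any depth & yes, but not shallow & yes\\
all others & no & no & no\\
\hline
\end{tabular}
\end{center}
The positive entries hold for all parameters and follow from the classical solution of the Toda lattice. The negative entries are the main work.

Section~\ref{sec:conclusion} lists open questions. Appendix~\ref{ap:tools} states the external results we use, and Appendix~\ref{ap:proofs} contains all proofs.

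\subsection{Related literature}

Problem \eqref{eq:var} and the criterion for asymptotic optimality are due to Glasserman, Heidelberger \& Shahabuddin \cite{GHS} in discrete time, and to Guasoni \& Robertson \cite{GR} in continuous time. The latter also integrate the Euler--Lagrange equation of the Asian call on one asset. Formula \eqref{eq:neuron} below is theirs, rewritten as a neuron; see \cite{PZ1,PZ2} for closely related explicit solutions. The criterion holds automatically when $\log F$ is concave. This covers Asian and basket puts, also in L\'evy models \cite{GT}, but not the corresponding calls. We know of no earlier proof for the Asian call that covers all strikes. Most likely paths for baskets are studied in \cite{BFL}, and the approach of \cite{ARS} has recently been extended to stratification in \cite{AC}.

The proof of Theorem~\ref{thm:one} starts from the dual, axially symmetric form of Onofri's inequality \cite{On}. When the expected log-return is nonnegative, the inequality we need is essentially the improvement of Onofri's inequality for even functions \cite{OPS}. The sharp threshold requires an additional rearrangement argument.

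The Toda lattices of semisimple Lie algebras were solved by Kostant \cite{Ko} and by Olshanetsky \& Perelomov \cite{OP}, and the proof of Theorem~\ref{thm:suff}(b) reproduces their solution. Exponential functionals of Brownian motion were related to the quantum Toda lattice in \cite{BO}. It is known that Cartan-type conditions are forced on exponential interactions by the Kowalewski property \cite{AvM} or by polynomial first integrals \cite{KT}. These are conditions on the whole flow. They do not decide our question, which concerns a single orbit and a class of functions with branch points and essential singularities. Our tool, Proposition~\ref{prop:coeff}, builds on the idea of Singer \cite{Si} and Rosenlicht \& Singer \cite{RS} that elementary towers can be traced inside a given differential field. We prove the version that we need.

\begin{notation}
We write $T=[0,1]$ and $\na_0=\{0,1,\dots\}$. Exponentials of vectors are taken componentwise. For a set $\mathcal A$ of activation functions, $\NN^d_{k,l}(\mathcal A)$ is the set of feedforward networks with one input, $d$ affine outputs, and $k$ hidden layers of at most $l$ nodes, each with an activation from $\mathcal A$. An index $\infty$ means that any finite value is allowed. By a \emph{softplus network} we mean an element of $\NN^d_{\infty,\infty}(\{\id,\log\cosh\})$. Replacing $\log\cosh x$ by $\log(1+e^x)$ gives the same class. Its shallow members arise in \cite[Section~3]{ARS} as integrals of shallow $\tanh$ networks.
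\end{notation}

\section{Optimal drifts and the Toda lattice}\label{sec:toda}

\begin{assumption}
The process $M$ is an $\re^d$-valued Brownian motion with $[M]_t=tC$, where $C$ is positive definite. The assets are $X^i_t=\exp(a_it+M^i_t)$ with $a\in\re^d$. For weights $w\in(0,\infty)^d$ and a strike $K>0$, the payoff is $F(M)$, where
\[
F(g)=(A(g)-K)^+,\qquad A(g)=\sum_{i=1}^d w_i\int_0^1e^{a_it+g_i(t)}\dd t,\qquad g\in C_0(T;\re^d).
\]
\end{assumption}

Initial prices are absorbed into $w$. An appreciation rate $r_i$ corresponds to $a_i=r_i-C_{ii}/2$, and a maturity $u$ is obtained by replacing $(a,C)$ with $(ua,uC)$.

The space $H$ consists of the paths $h=\int_0^\cdot Cf_h\dd t$ with $f_h\in L^2(T;\re^d)$, and $\|h\|_H^2=\int_0^1f_h^\top Cf_h\dd t$. Following \cite{GR,ARS}, we set
\[
V_\eps(h)=\EE\Bigl[F(\sqrt\eps M)^{2/\eps}\exp\Bigl(-\frac1{\sqrt\eps}\int_0^1f_h^\top\dd M+\frac{\|h\|_H^2}{2\eps}\Bigr)\Bigr],\qquad \eps>0 .
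\]
Thus $V=V_1$ is the second moment of the estimator with drift $h$. Each $V_\eps$ has a minimizer by \cite[Subsection~4.2]{ARS}, and Jensen's inequality gives $V_\eps\ge\EE[F(\sqrt\eps M)^{1/\eps}]^2$.

\begin{definition}
A drift $h\in H$ is \emph{asymptotically optimal} if $\eps\log V_\eps(h)\to\sup S$ as $\eps\searrow0$. It is a \emph{candidate} if $F(h)>0$ and $h$ is a critical point of $S$.
\end{definition}

The first property is the optimality identity of \cite{GHS,GR}. By the following standard facts, it says that Jensen's bound is attained on the exponential scale.

\begin{lemma}\label{lem:ld}
The functional $S$ attains its maximum, every maximizer is a candidate, and $2\eps\log\EE[F(\sqrt\eps M)^{1/\eps}]\to\max S$. A drift $h$ is asymptotically optimal if and only if
\begin{equation}\label{eq:crit}
S(h+\xi)+\tfrac12\|\xi\|_H^2\le S(h),\qquad\xi\in H.
\end{equation}
In this case, $h$ is the only maximizer of $S$, and the minimizers of $V_\eps$ converge to $h$ in $H$.
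\end{lemma}

\begin{lemma}\label{lem:toda}
Let $h$ be a candidate, and set $y_i(t)=\log(w_i/F(h))+a_it+h_i(t)$. Then:
\begin{enumerate}
\item We have $f_h(t)=\int_t^1e^{y(s)}\dd s$ and $m\coloneqq\sum_i\int_0^1e^{y_i}\dd t=A(h)/F(h)>1$, and
\begin{equation}\label{eq:toda}
\ddot y=-Ce^y,\qquad \dot y(1)=a,\qquad Ke^{y(0)}=(m-1)w .
\end{equation}
Conversely, every solution of \eqref{eq:toda} comes from the candidate $h(t)=y(t)-y(0)-at$.
\item Let $\bar\sigma^2=\max_iC_{ii}$. If $m\bar\sigma^2\le1/2$, then $h$ is asymptotically optimal. This condition holds for maximizers of $S$ whenever $K\le(1-2\bar\sigma^2)A(0)$.
\end{enumerate}
\end{lemma}

Part (b) is a crude perturbative criterion, which gives nothing for large strikes. We include it because it shows that, when $\bar\sigma^2<1/2$, an asymptotically optimal drift exists for a nonempty open set of parameters.

\section{Importance sampling with a single neuron}\label{sec:one}

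In this section $d=1$ and $C=\sigma^2$.

\begin{theorem}\label{thm:one}
\leavevmode
\begin{enumerate}
\item There is exactly one candidate $h$. Its integrand lies in $\NN^1_{1,1}(\{\tanh\})$, namely
\begin{equation}\label{eq:neuron}
f_h(t)=\frac{2\beta}{\sigma^2}\bigl(\tanh(\beta+\gamma)-\tanh(\beta t+\gamma)\bigr),
\end{equation}
where $(\beta,\gamma)\in(0,\infty)\times\re$ is the unique solution of
\begin{equation}\label{eq:param}
a=-2\beta\tanh(\beta+\gamma),\qquad
\frac Kw=\frac{2\beta(\tanh(\beta+\gamma)-\tanh\gamma)-\sigma^2}{2\beta^2}\cosh^2\gamma .
\end{equation}
\item If $a\ge\log2-1$, then $h$ is asymptotically optimal for all $w,\sigma,K>0$.
\item If $a<\log2-1$, then for each $w>0$ there are $\sigma,K>0$ for which no element of $H$ is asymptotically optimal.
\end{enumerate}
\end{theorem}

\begin{example}
The Black--Scholes row of \cite[Table~1]{ARS} has $w=50$, $K=70$, $r=0.05$ and $\sigma=0.25$. Here $a=0.01875$, and \eqref{eq:param} gives $\beta\approx0.795$ and $\gamma\approx-0.807$. In general, part (b) applies to every nonnegative interest rate as long as the total variance $\sigma^2$ is at most $2-2\log2\approx0.61$.
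\end{example}

The proof turns \eqref{eq:crit} into an entropy inequality. Let $\Gcal$ be the set of distribution functions on $[0,1]$ with a density that is bounded and bounded away from zero, and write $\Ent(G)=\int_0^1G'\log G'\dd s$. Part (a) of the next lemma is the form of Onofri's inequality mentioned above. Part (b) allows weights which exceed Onofri's weight on part of the interval.

\begin{lemma}\label{lem:ent}
Let $G\in\Gcal$ and $W_0(s)=1/(s(1-s))$. Then:
\begin{enumerate}
\item $\Ent(G)\ge\int_0^1W_0(s)(G(s)-s)^2\dd s$, with equality for $G(s)=s/(s+\eta(1-s))$, $\eta>0$.
\item The inequality remains true with $W_0$ replaced by any continuous $W\colon[0,1]\to[0,\infty)$ such that
\[
Q(s)\coloneqq\int_s^1(1-v)^2\bigl(W(v)-W_0(v)\bigr)\dd v\le0,\qquad 0<s<1 .
\]
\end{enumerate}
\end{lemma}

The same inequality controls the estimator that is used in practice, that is, the case $\eps=1$.

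\begin{theorem}\label{thm:nonasym}
Let $a\ge\log2-1$, let $h$ be given by \eqref{eq:neuron}, and set $n=\|h\|_H$. Then, for all $w,\sigma,K>0$,
\[
\frac{V(h)}{\EE[F(M)]^2}\le4(1+n^2)e^{4n},\qquad
\frac{V(0)}{V(h)}\ge\frac{e^{n^2/2-4n}}{2\sqrt{1+n^2}} .
\]
In particular, there is an absolute constant $c$ such that the relative second moment $\varrho=V/\EE[F(M)]^2$ satisfies $\log\varrho(h)\le c\bigl(1+\sqrt{\log\varrho(0)}\bigr)$.
\end{theorem}

\begin{remark}
The constants are not optimized, and the interest of the bound lies in its uniformity. It gives $\log\varrho(h)=o(\log\varrho(0))$ along every sequence of parameters with $a\ge\log2-1$ and $\varrho(0)\to\infty$, whether the cause is a small volatility, a short maturity or a large strike.
\end{remark}

\section{Exact representation of the drift for baskets}\label{sec:basket}

\begin{definition}
For $i\ne j$, set $N_{ij}=-2C_{ij}/C_{ii}$. We say that $C$ is of \emph{Dynkin type} if $N_{ij}\in\na_0$ for all $i\ne j$.
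\end{definition}

Since $C$ is positive definite, this means that $(2C_{ij}/C_{ii})_{i,j}$ is the Cartan matrix of a semisimple Lie algebra. The assets then split into independent groups. Up to scale, the volatility vectors in each group are the simple roots of one of the systems $A_n$, $B_n$, $C_n$, $D_n$, $E_6$, $E_7$, $E_8$, $F_4$, $G_2$.

\begin{example}
Two assets are of Dynkin type exactly if they are independent, or if their correlation is $-1/2$, $-1/\sqrt2$ or $-\sqrt3/2$ and the ratio of the larger to the smaller variance is $1$, $2$ or $3$, respectively. In any dimension, a single positive correlation rules out Dynkin type.
\end{example}

\begin{theorem}\label{thm:suff}
For all $a,w,K$ and every candidate $h$, the following hold:
\begin{enumerate}
\item If $C$ is diagonal, then $f_h\in\NN^d_{1,d}(\{\tanh\})$.
\item If $C$ is of Dynkin type, then $h$ is a softplus network. More precisely,
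\begin{equation}\label{eq:tau}
h_j(t)=-a_jt-2\log\tau_j(t)+\sum_{i\ne j}N_{ij}\log\tau_i(t),
\end{equation}
where $\tau_j$ is a positive linear combination of at most $n_j$ real exponentials, and $n_j$ is the dimension of the $j$-th fundamental representation. At most $\sum_j(n_j-1)$ nonlinear nodes in $\lceil\log_2\max_jn_j\rceil$ hidden layers are needed.
\end{enumerate}
\end{theorem}

For the converse, we use a class of functions which does not depend on an architecture.

\begin{definition}
A function is \emph{elementary at} $t_0$ if its germ lies in the last field of a tower $\CC(t)=L_0\subset\dots\subset L_n$ of fields of meromorphic germs at $t_0$, where $L_k=L_{k-1}(\theta_k)$, and $\theta_k$ is algebraic over $L_{k-1}$, or an exponential or a logarithm of an element of $L_{k-1}$. For vector-valued functions, we require this of each component.
\end{definition}

Consider a finite network with activations such as $\tanh$, logistic, softplus, SiLU, ReLU, ELU, sine or Gaussian, possibly combined with products and softmax layers. It is elementary at some point of every interval, because each piecewise defined node uses only one of its formulas on a suitable subinterval. Note also that $f_h$ is elementary wherever $h$ is.

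\begin{theorem}\label{thm:nec}
Fix $C$ and $K$. For Lebesgue-almost every $(a,w)\in\re^d\times(0,\infty)^d$, every candidate $h$ has the following properties:
\begin{enumerate}
\item If $f_h$ is elementary at some point of $(0,1)$, then $C$ is of Dynkin type.
\item If $f_h\in\NN^d_{\infty,\infty}(\{\id,\tanh\})$, then $C$ is diagonal, and the network has at least $d$ nonlinear nodes.
\end{enumerate}
\end{theorem}

The derivative of a shallow softplus network is a shallow $\tanh$ network. Hence the two theorems yield the whole table in the introduction. By Lemma~\ref{lem:ld}, they apply to every solution of \eqref{eq:var} and to every asymptotically optimal drift. In particular, outside Dynkin type and for almost all $(a,w)$, none of the networks listed above is asymptotically optimal.

\begin{remark}[The null set cannot be dropped]
Suppose that all $a_i$ coincide and that $Cw$ has equal entries, so that the basket is a minimum-variance portfolio. Put $\bar w=\sum_iw_i$, and let $y$ solve the one-asset problem \eqref{eq:toda} with weight $\bar w$ and variance $(Cw)_1/\bar w$. Then $y_i=y+\log(w_i/\bar w)$ solves \eqref{eq:toda}, so that some candidate is generated by one neuron. The proof of Theorem~\ref{thm:nec} shows that all exceptions are caused by resonances between the asymptotic velocities of the Toda orbit.
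\end{remark}

As $t\to-\infty$, a Toda orbit is described by a power series in $d$ exponentials. We show that some coefficients of this series are incomplete beta integrals, which are elementary only when $N_{ij}\in\na_0$. The following result, which does not refer to the Toda lattice, transfers this obstruction from the coefficients to the orbit.

\begin{proposition}\label{prop:coeff}
Let $\omega\in(0,\infty)^d$ have rationally independent entries, let $c\in\re^d$, and let $\Psi$ be a convergent power series in $z_1,\dots,z_d$. Assume that $\psi(t)=\Psi(e^{\omega t+c})$, defined for $t$ near $-\infty$, extends analytically to $\re$ and is elementary at some real point. Write $\Psi=\sum_n\Psi_n(z_1)z_2^{n_2}\cdots z_d^{n_d}$. Then each $\Psi_n$ is elementary at a dense set of points of some interval $(0,\eps)$.
\end{proposition}

\section{Conclusion}\label{sec:conclusion}

For Asian calls on independent Black--Scholes assets, a shallow $\tanh$ network with one node per asset solves \eqref{eq:var} without error, and generically no smaller $\tanh$ network does. For one asset, the resulting estimator is asymptotically optimal above a sharp threshold on the growth rate. For generic parameters, deepening the network for $f_h$ yields no further exact solutions. Deepening the network for $h$ adds precisely the covariance matrices of Dynkin type, and no other elementary activation adds more.

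\subsection{Outlook on further research}

Our classification concerns the small-noise problem. We have not decided whether the minimizer of $V_\eps$ can be elementary for a fixed $\eps>0$. For baskets, we have proved asymptotic optimality only under the condition of Lemma~\ref{lem:toda}(b), and an analogue of the sharp Theorem~\ref{thm:one} remains to be found. It would also be interesting to know for which of the time-dependent covariations admitted in \cite{ARS} exact networks exist.

\appendix

\section{Classical results}\label{ap:tools}

\begin{theorem}[Schilder--Varadhan, cf. \cite{GR} and {\cite[Lemma~1]{GT}}]\label{thm:varadhan}
Let $\varphi\colon C_0(T;\re^d)\to[-\infty,\infty)$ be continuous with $\varphi\le c(1+\|\cdot\|_\infty)$ for some $c$. Then $\eps\log\EE[e^{\varphi(\sqrt\eps M)/\eps}]\to\sup_{g\in H}(\varphi(g)-\frac12\|g\|_H^2)$.
\end{theorem}

\begin{theorem}[Bou\'e--Dupuis \cite{BD}]\label{thm:bd}
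For bounded Borel $\varphi$, we have $\log\EE[e^{\varphi(M)}]=\sup_\xi\EE[\varphi(M+\xi)-\frac12\|\xi\|_H^2]$, where $\xi$ ranges over the adapted processes with paths in $H$ and $\EE\|\xi\|_H^2<\infty$.
\end{theorem}

For a differential field $\Ecal$ with field of constants $\CC$, define the $\CC$-vector space
\[
I(\Ecal)=\Bigl\{v'+\sum_{k=1}^nc_ku_k'/u_k \Bigm| n\in\na_0,\ v\in\Ecal,\ u_k\in\Ecal\setminus\{0\},\ c_k\in\CC\Bigr\}.
\]

\begin{theorem}[Liouville, cf. \cite{Ro}]\label{thm:liouville}
If an element of $\Ecal$ has an antiderivative in a tower of algebraic, exponential and logarithmic extensions of $\Ecal$ with the same constants, then it lies in $I(\Ecal)$.
\end{theorem}

\begin{theorem}[Ax \cite{Ax}]\label{thm:ax}
If $\gamma_1,\dots,\gamma_r\in t\CC[[t]]$ are linearly independent over $\mathbb Q$, then the field $\CC(t,\gamma_1,\dots,\gamma_r,e^{\gamma_1},\dots,e^{\gamma_r})$ has transcendence degree at least $r+1$ over $\CC$.
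\end{theorem}

We write $\Kcal\Pui x=\bigcup_n\Kcal((x^{1/n}))$ for the field of formal Puiseux series. By the Newton--Puiseux theorem, it is algebraically closed if $\Kcal\supset\CC$ is, and the field of convergent Puiseux series over $\CC$ is algebraically closed as well. A derivation with constants $\CC$ extends uniquely to the algebraic closure, and the constants remain $\CC$.

\section{Proofs}\label{ap:proofs}

\begin{proof}[Proof of Lemma~\ref{lem:ld}]
The function $\log F$ is continuous and grows at most linearly, and $H$ embeds compactly into $C_0(T;\re^d)$. Hence $S$ is weakly upper semicontinuous on bounded sets and tends to $-\infty$ at infinity. It is finite somewhere, so it has a maximizer, and it is smooth on the open set $\{F>0\}$. The limit of the first moment is Theorem~\ref{thm:varadhan}.

The Cameron--Martin formula gives $V_\eps(h)=e^{\|h\|_H^2/\eps}\EE[F(\sqrt\eps M-h)^{2/\eps}]$. By Theorem~\ref{thm:varadhan},
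\[
\eps\log V_\eps(h)\to\|h\|_H^2+\sup_g\bigl(2\log F(g)-\tfrac12\|g+h\|_H^2\bigr)=\sup_g\bigl(S(g)+\tfrac12\|g-h\|_H^2\bigr).
\]
If this equals $\max S$, then every maximizer of $S$ equals $h$, and \eqref{eq:crit} follows. The converse is clear.

By H\"older's inequality, $\eps\log V_\eps-\frac12\|\cdot\|_H^2$ is convex. A minimizer $h_\eps$ of $V_\eps$ therefore satisfies
\[
\tfrac12\|h-h_\eps\|_H^2\le\eps\log V_\eps(h)-\eps\log V_\eps(h_\eps)\le\eps\log V_\eps(h)-2\eps\log\EE[F(\sqrt\eps M)^{1/\eps}],
\]
which tends to zero if $h$ is asymptotically optimal.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:toda}]
The derivative of $S$ at $h$ in the direction $\xi$ is $2\int_0^1\xi^\top e^y\dd t-2\int_0^1\dot\xi^\top f_h\dd t$. It vanishes for all $\xi$ exactly if $f_h(t)=\int_t^1e^y\dd s$. Together with $\dot y=a+Cf_h$, $e^{y(0)}=w/F(h)$ and $m-1=K/F(h)$, this gives \eqref{eq:toda}. Conversely, if $y$ solves \eqref{eq:toda} and $h=y-y(0)-at$, then $A(h)=mK/(m-1)$. Hence $F(h)=K/(m-1)>0$, the function associated with $h$ is $y$, and $f_h(t)=\int_t^1e^y\dd s$.

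Let $\nu$ be the probability measure on $\{1,\dots,d\}\times T$ with density $e^{y_i(t)}/m$. We regard a continuous path $\xi$ as a function on this set, and put
\[
Y(\xi)=\log\int e^\xi\dd\nu-\int\xi\dd\nu\ \ge0 .
\]
Since $m>1$, Bernoulli's inequality yields
\begin{equation}\label{eq:bern}
\frac{F(h+\xi)}{F(h)}=\Bigl(1+m\int(e^\xi-1)\dd\nu\Bigr)^+\le\Bigl(\int e^\xi\dd\nu\Bigr)^m .
\end{equation}
For $\xi\in H$ we have $\langle h,\xi\rangle_H=m\int\xi\dd\nu$, and therefore
\begin{equation}\label{eq:SY}
S(h+\xi)\le S(h)+2mY(\xi)-\|\xi\|_H^2 .
\end{equation}
As $|\xi_i(t)|\le\bar\sigma\|\xi\|_H$, Hoeffding's lemma gives $Y(\xi)\le\bar\sigma^2\|\xi\|_H^2/2$. Thus $m\bar\sigma^2\le1/2$ implies \eqref{eq:crit}. Finally, a maximizer has $F(h)\ge F(0)$. If $K\le(1-2\bar\sigma^2)A(0)$, then $m=1+K/F(h)\le A(0)/F(0)\le1/(2\bar\sigma^2)$.
\end{proof}

\begin{proof}[Proof of Lemma~\ref{lem:ent}]
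(a) Put $R=G(1-G)W_0$. A substitution and an integration by parts give
\[
\int_0^1G'\log R\dd s=-\int_0^1(G'-1)\log(s(1-s))\dd s=\int_0^1(G-s)(1-2s)W_0\dd s .
\]
Moreover, $R-1=(G-s)(1-2s)W_0-(G-s)^2W_0$. Hence
\[
\Ent(G)-\int_0^1W_0(G-s)^2\dd s=\int_0^1\Bigl(G'\log\frac{G'}R-G'+R\Bigr)\dd s\ge0 .
\]
The functions in the statement satisfy $G'=R$.

(b) Each side of the inequality for $G$ is the sum of the corresponding sides for $\max(G,s)$ and $\min(G,s)$. We may therefore assume that $G\ge s$ or that $G\le s$. Replace $G'$ by its decreasing rearrangement in the first case, and by its increasing rearrangement in the second. This preserves $\Ent(G)$, does not decrease $|G-s|$ at any point, and makes $|G-s|$ concave. Since $|G-s|$ vanishes at both endpoints, the bounded function $\zeta=|G-s|/(1-s)$ is then nondecreasing, with $\zeta(s)=O(s)$ at zero. By Fubini's theorem,
\[
\int_0^1(W-W_0)(G-s)^2\dd s=\int_{(0,1)}Q\dd(\zeta^2)\le0,
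\]
and (a) completes the proof.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:one}]
The solutions of $\ddot y=-\sigma^2e^y$ are given by
\[
\sigma^2e^{y(t)}=2\beta^2\cosh^{-2}(\beta t+\gamma),\qquad\dot y(t)=-2\beta\tanh(\beta t+\gamma),\qquad\beta>0,\ \gamma\in\re .
\]
Put $x_0=\tanh\gamma$, $x_1=\tanh(\beta+\gamma)$ and $\ell=x_1-x_0$. Then $m\sigma^2=2\beta\ell$. By Lemma~\ref{lem:toda}(a), candidates correspond one-to-one to solutions of \eqref{eq:param}, and they have the form \eqref{eq:neuron}.

Fix a candidate. The distribution function of $\nu$ is $U(t)=(\tanh(\beta t+\gamma)-x_0)/\ell$. For $G\in\Gcal$, the measure with distribution function $G\circ U$ has relative entropy $\Ent(G)$ with respect to $\nu$. Write $\Delta_G=G\circ U-U$. The Gibbs variational principle and an integration by parts give
\begin{equation}\label{eq:gibbs}
Y(\xi)=\max_{G\in\Gcal}\Bigl(-\int_0^1\dot\xi\Delta_G\dd t-\Ent(G)\Bigr),\qquad\xi\in H .
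\end{equation}
The substitution $s=U(t)$ shows that
\begin{equation}\label{eq:W}
m\sigma^2\int_0^1\Delta_G^2\dd t=\int_0^1W(G-s)^2\dd s,\qquad
W(s)=\frac{2\ell^2}{1-(x_0+\ell s)^2}=\frac2{(s+\alpha_0)(1-s+\alpha_1)},
\end{equation}
where $\alpha_0=(1+x_0)/\ell>0$ and $\alpha_1=(1-x_1)/\ell>0$. For $\vartheta>0$ we have $-2m\dot\xi\Delta_G\le\vartheta\dot\xi^2/\sigma^2+m^2\sigma^2\Delta_G^2/\vartheta$. Consequently,
\begin{equation}\label{eq:dual}
\int_0^1W(G-s)^2\dd s\le2\vartheta\Ent(G)\ \text{ on }\Gcal\quad\Longrightarrow\quad 2mY(\xi)\le\vartheta\|\xi\|_H^2\ \text{ on }H .
\end{equation}

(a) By \eqref{eq:W}, $\vartheta=\sup W/(2W_0)$ is less than $1$. Lemma~\ref{lem:ent}(a), \eqref{eq:dual} and \eqref{eq:SY} show that every candidate is a strict global maximizer of $S$. So there is exactly one.

(b) We verify the condition of Lemma~\ref{lem:ent}(b). Write $\delta=x_1$ and $z=x_0+\ell s$. Using $x-x_0\le x+1$, we get
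\[
\ell Q(s)=\int_z^\delta\Bigl(\frac{2(\delta-x)^2}{1-x^2}-\frac{\delta-x}{x-x_0}\Bigr)\dd x\le\int_z^\delta\frac{(\delta-x)(2\delta-1-x)}{1-x^2}\dd x .
\]
If $z\ge2\delta-1$, the last integrand is nonpositive. Otherwise $-1<z<2\delta-1$, so that $\delta>0$. In this case we use
\[
(\delta-x)(2\delta-1-x)=2\delta(1+\delta)-(3\delta-x)(1+x),\qquad
2\delta\int_{x_0}^\delta\frac{\mathrm dx}{1-x^2}=2\delta\beta=-a\le1-\log2,
\]
and obtain
\begin{align*}
\ell Q(s)&\le(1+\delta)(1-\log2)-\int_{2\delta-1}^\delta\frac{3\delta-x}{1-x}\dd x\\
&=(1+\delta)(1-\log2)-(1-\delta)+(1-3\delta)\log2=\delta(2-4\log2)<0 .
\end{align*}
Thus \eqref{eq:dual} applies with $\vartheta=1/2$, that is,
\begin{equation}\label{eq:key}
2mY(\xi)\le\tfrac12\|\xi\|_H^2,\qquad\xi\in H .
\end{equation}
Together with \eqref{eq:SY}, this gives \eqref{eq:crit}.

(c) Let $\beta\to\infty$, and define $\gamma$ by the first equation in \eqref{eq:param}. The objects $\nu,U,W,Y$ depend only on $(\beta,\gamma)$. We have $\ell-1\sim|a|/(2\beta)$, $\alpha_0\sim2e^{-2\beta}$ and $\alpha_1\to1$. Take $\eta=\beta\alpha_0$ and $G(s)=s/(s+\eta(1-s))$, so that $G-s=(1-\eta)(1-s)G$. We integrate $(G-s)^2$ against each of the three terms of
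\[
W-W_0=\frac{\ell-1}s-\frac{\ell\alpha_0}{s(s+\alpha_0)}+\Bigl(\frac\ell{1-s+\alpha_1}-\frac1{1-s}\Bigr).
\]
The first integral is $(\ell-1)(\log(1/\eta)+O(1))$, which tends to $|a|$. The second is at most $\ell\alpha_0\int_0^1(G/s)^2\dd s=\ell/\beta$ in absolute value. By bounded convergence, the third tends to
\[
\int_0^1(1-s)^2\Bigl(\frac1{2-s}-\frac1{1-s}\Bigr)\dd s=\log2-1 .
\]
As $|a|+\log2-1>0$, the equality case of Lemma~\ref{lem:ent}(a) gives $\Ent(G)<\int_0^1W(G-s)^2\dd s$ for some large $\beta$, which we now fix.

Put $\sigma_0^2=2\beta\ell$ and $\xi=-2\sigma_0^2\int_0^\cdot\Delta_G\dd t$. By \eqref{eq:gibbs} and \eqref{eq:W},
\[
Y(\xi)>\sigma_0^2\int_0^1\Delta_G^2\dd t=\frac1{4\sigma_0^2}\int_0^1\dot\xi^2\dd t .
\]
For $\sigma<\sigma_0$, the second equation in \eqref{eq:param} defines a strike $K>0$ whose candidate $h$ has the parameters $(\beta,\gamma)$. As $\sigma\nearrow\sigma_0$, we have $m=\sigma_0^2/\sigma^2\to1$, and the identity in \eqref{eq:bern} gives
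\[
S(h+\xi)+\tfrac12\|\xi\|_H^2-S(h)\to2Y(\xi)-\frac1{2\sigma_0^2}\int_0^1\dot\xi^2\dd t>0 .
\]
So for $\sigma$ close to $\sigma_0$, the only candidate violates \eqref{eq:crit}, and no drift is asymptotically optimal.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nonasym}]
The variable $Z=\int_0^1f_h\dd M=m\int M\dd\nu$ is centered Gaussian with variance $n^2$. By the Cameron--Martin formula and \eqref{eq:bern},
\[
V(h)=\EE\bigl[F(h+M)^2e^{-2Z-n^2}\bigr]\le e^{S(h)}\EE\bigl[e^{2mY(M)}\bigr].
\]
For $\xi\in H$ we have $Y(M+\xi)\le Y(\xi)+\max_TM-\int M\dd\nu$. Apply Theorem~\ref{thm:bd} to $\min(2mY,k)$, use \eqref{eq:key} path by path, and let $k\to\infty$. This gives
\[
\log\EE\bigl[e^{2mY(M)}\bigr]\le2m\,\EE[\max\nolimits_TM]=2m\sigma\sqrt{2/\pi}\le1.6\,m\sigma .
\]
Since $\dot y\ge a\ge-0.4$, the measure $\nu$ stochastically dominates the law on $T$ with density proportional to $e^{-0.4t}$. That law has mean at least $0.5-0.4/4=0.4$, because the derivative of the mean of an exponential tilt is a variance, which is at most $1/4$. Hence $n\ge\sigma\int_0^1f_h\dd t=m\sigma\int t\dd\nu\ge0.4\,m\sigma$, and $V(h)\le e^{S(h)+4n}$.

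The identity in \eqref{eq:bern} also gives $F(h+M)\ge F(h)(1+Z)$. On $\{Z\ge0\}$ we have $(1+Z)^2e^{-Z}\ge(1+Z)e^{-Z}\ge e^{-Z^2/2}$, and $\EE[e^{-Z^2/2};Z\ge0]=1/(2\sqrt{1+n^2})$. Therefore
\[
\EE[F(M)^p]=\EE\bigl[F(h+M)^pe^{-Z-n^2/2}\bigr]\ge\frac{F(h)^pe^{-n^2/2}}{2\sqrt{1+n^2}},\qquad p=1,2 .
\]
Since $e^{S(h)}=F(h)^2e^{-n^2}$, both inequalities follow. The last assertion follows from them and from $\varrho(0)\ge V(0)/V(h)$.
\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:suff}]
If $C$ is diagonal, the differential equations in \eqref{eq:toda} decouple. Each $\dot y_i$ then has the form $-2\beta_i\tanh(\beta_it+\gamma_i)$, and $f_h=C^{-1}(\dot y-a)$. This proves (a).

For (b), consider the semisimple Lie algebra with Chevalley generators $\mathsf e_i,\mathsf f_i,\mathsf h_i$ and simple roots $\alpha_j$ such that $\alpha_j(\mathsf h_i)=2C_{ij}/C_{ii}$. Equip the representation with fundamental weight $\varpi_j$ with an inner product for which $\mathsf e_i^*=\mathsf f_i$ and $\mathsf h_i^*=\mathsf h_i$, and let $v_j$ be a unit highest weight vector. Put
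\[
\mathsf X=\sum_i\bigl(p_i\mathsf h_i+b_i(\mathsf e_i+\mathsf f_i)\bigr),\qquad
b_i^2=\tfrac12C_{ii}e^{y_i(0)},\qquad p_i=-\tfrac12C_{ii}\bigl(C^{-1}\dot y(0)\bigr)_i ,
\]
and $\tau_j(t)=\langle v_j,e^{t\mathsf X}v_j\rangle$. As $\mathsf X$ is self-adjoint, $\tau_j$ is a positive combination of at most $n_j$ real exponentials. From $\mathsf Xv_j=p_jv_j+b_j\mathsf f_jv_j$, we get $\tau_j(0)=1$, $\dot\tau_j(0)=p_j$ and
\[
\tau_j\ddot\tau_j-\dot\tau_j^2=\bigl\langle v_j\wedge\mathsf Xv_j,e^{t\mathsf X}(v_j\wedge\mathsf Xv_j)\bigr\rangle
=b_j^2\bigl\langle v_j\wedge\mathsf f_jv_j,e^{t\mathsf X}(v_j\wedge\mathsf f_jv_j)\bigr\rangle=b_j^2\prod_{i\ne j}\tau_i^{N_{ij}} .
\]
For the last step, note that $v_j\wedge\mathsf f_jv_j$ and $\bigotimes_{i\ne j}v_i^{\otimes N_{ij}}$ are unit highest weight vectors of the same weight $2\varpi_j-\alpha_j=\sum_{i\ne j}N_{ij}\varpi_i$. They therefore have the same diagonal matrix coefficient.

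It follows that $\phi_j=(2/C_{jj})\log\tau_j$ satisfies $\ddot\phi=e^{y(0)-C\phi}$. Thus $y(0)-C\phi$ solves the same initial value problem as $y$, which proves \eqref{eq:tau}. Finally, $\log\tau_j$ is computed from affine functions of $t$ along a binary tree, by means of
\[
\log(e^x+e^{x'})=\frac{x+x'}2+\log\cosh\frac{x-x'}2+\log2 .\qedhere
\]
\end{proof}

The proof of Proposition~\ref{prop:coeff} needs two lemmas. We call $(\Ecal,\Kcal)$ a \emph{closed pair} if $\Ecal\subset\Kcal$ are algebraically closed differential fields with constants $\CC$, and every nonzero $\chi\in\Kcal$ with $\chi'\in I(\Ecal)$ or $\chi'/\chi\in I(\Ecal)$ lies in $\Ecal$. If $\Kcal'\supset\CC$ is an algebraically closed differential subfield of $\Kcal$, then $(\Ecal\cap\Kcal',\Kcal')$ is again a closed pair.

\begin{lemma}\label{lem:puiseux}
Let $(\Ecal,\Kcal)$ be a closed pair and $\kappa\in I(\Ecal)$. Extend the derivation termwise to $\Kcal\Pui x$ by either {\upshape(i)} $x'=\kappa x$ or {\upshape(ii)} $(1/x)'=\kappa$. If $\Kcal\Pui x$ has constants $\CC$, then $(\Ecal\Pui x,\Kcal\Pui x)$ is a closed pair.
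\end{lemma}

\begin{proof}
Write $p_0$ for the coefficient of $x^0$ in a series $p\in\Kcal\Pui x$. We first show that, for $c\in\CC$,
\begin{equation}\label{eq:claim}
p'+cx'/x\in\Kcal\quad\Longrightarrow\quad p\in p_0+\CC x^{-1}\ \text{ and }\ p'+cx'/x\in p_0'+\CC\kappa .
\end{equation}
Let $\partial=x\partial_x$ in case (i), and $\partial=\partial_\theta$ with $\theta=1/x$ in case (ii). This derivation vanishes on $\Kcal$ and commutes with the given one. Hence $(\partial p+c\,\partial x/x)'=\partial(p'+cx'/x)=0$, so that $\partial p+c\,\partial x/x\in\CC$. In case (i), $\partial p$ has no constant term, and thus $p=p_0$. In case (ii), $\partial p$ has no term in $\theta^{-1}$, and thus $c=0$ and $p\in p_0+\CC\theta$. This proves \eqref{eq:claim}.

Every nonzero series is of the form $bx^r(1+e)$, where $b$ is a coefficient, $r\in\mathbb Q$, and $e$ has positive order. Its logarithmic derivative is $b'/b+rx'/x+(\log(1+e))'$. Therefore every element of $I(\Ecal\Pui x)$ can be written as
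\[
v'+cx'/x+\iota,\qquad v\in\Ecal\Pui x,\quad c\in\CC,\quad\iota\in I(\Ecal).
\]
Suppose that $\chi'$ has this form, and put $p=\chi-v$. By \eqref{eq:claim}, $p_0'\in\iota+\CC\kappa\subset I(\Ecal)$. Hence $p_0\in\Ecal$, and $\chi\in v+p_0+\CC x^{-1}\subset\Ecal\Pui x$.

Suppose that $\chi'/\chi$ has this form. Write $\chi=bx^r(1+e)$ and $p=\log(1+e)-v$. Then $p'+(r-c)x'/x=\iota-b'/b\in\Kcal$ and $p_0=-v_0\in\Ecal$. By \eqref{eq:claim}, $p$ lies in $\Ecal\Pui x$, and hence so does $e$. Moreover, $b'/b\in\iota-p_0'+\CC\kappa\subset I(\Ecal)$, so $b\in\Ecal$. Thus $\chi\in\Ecal\Pui x$.
\end{proof}

\begin{lemma}\label{lem:step}
Let $(\Ecal,\Kcal)$ be a closed pair inside an algebraically closed differential field $\Omega$ with constants $\CC$. Let $\theta\in\Omega\setminus\Ecal$ satisfy $\theta'/\theta\in I(\Ecal)$ or $\theta'\in I(\Ecal)$. Then the algebraic closures $\overline{\Ecal(\theta)}\subset\overline{\Kcal(\theta)}$ form a closed pair, and $\overline{\Ecal(\theta)}\cap\Kcal=\Ecal$.
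\end{lemma}

\begin{proof}
By closedness, $\theta\notin\Kcal$, so $x=1/\theta$ is transcendental over $\Kcal$. Embed $\overline{\Kcal(x)}$ into $\Kcal\Pui x$ over $\Kcal(x)$. The embedding respects the derivation of case (i) or (ii) of Lemma~\ref{lem:puiseux}, because derivations extend uniquely to algebraic extensions.

We check that $\Kcal\Pui x$ has no new constants. In case (i), each term $p_rx^r$ of a constant series is itself constant. It lies in $\overline{\Kcal(x)}$, hence in $\CC$. In case (ii), let $\sum_{s\le r}p_s\theta^s$ be constant, with $p_r\ne0$. Then $p_r'=0$ and $p_{r-1}'+rp_r\theta'=0$. Hence $p_{r-1}+rp_r\theta\in\CC$, which forces $r=0$. Subtracting $p_0\in\CC$ leaves a constant series with negative exponents only, which vanishes by the same argument.

By Lemma~\ref{lem:puiseux}, $(\Ecal\Pui x\cap\overline{\Kcal(x)},\overline{\Kcal(x)})$ is a closed pair. Suppose that $\chi\in\Ecal\Pui x$ satisfies $P(x,\chi)=0$ for a nonzero polynomial $P$ over $\Kcal$. Expanding the coefficients of $P$ in an $\Ecal$-basis of $\Kcal$ yields a nonzero relation over $\Ecal$. Hence $\Ecal\Pui x\cap\overline{\Kcal(x)}=\overline{\Ecal(x)}$. The last assertion follows from $\Ecal\Pui x\cap\Kcal=\Ecal$.
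\end{proof}

\begin{proof}[Proof of Proposition~\ref{prop:coeff}]
Let $\Kcal_1$ be the field of convergent Puiseux series in $z_1$, with $z_1'=\omega_1z_1$. Let $\Ecal_1$ consist of those series whose sum is elementary at a dense set of points of some interval $(0,\eps)$. The set of points at which a function is elementary is open. It follows that $\Ecal_1$ is an algebraically closed differential subfield. If $\chi'$ or $\chi'/\chi$ lies in $I(\Ecal_1)$, then locally $\chi$ or $\log\chi$ equals $v+\sum_kc_k\log u_k$ with $v,u_k\in\Ecal_1$. So $(\Ecal_1,\Kcal_1)$ is a closed pair.

For $j=2,\dots,d$, put $\Kcal_j=\Kcal_{j-1}\Pui{z_j}$ and $\Ecal_j=\Ecal_{j-1}\Pui{z_j}$, with $z_j'=\omega_jz_j$. Note that $\omega_j=(\omega_j/\omega_1)z_1'/z_1\in I(\Ecal_1)$. The derivation multiplies a monomial $z^r$, $r\in\mathbb Q^d$, by $\langle r,\omega\rangle$, so the constants are $\CC$ by rational independence. By Lemma~\ref{lem:puiseux}, $(\Ecal_d,\Kcal_d)$ is a closed pair. We have to show that $\Psi\in\Ecal_d$.

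Let $\psi$ be elementary at $t_0$, and let $\Omega$ be an algebraic closure of the field of meromorphic germs at $t_0$. The substitution $z=e^{\omega t+c}$ is injective on convergent power series, because the exponents $\langle n,\omega\rangle$, $n\in\na_0^d$, are distinct and tend to infinity. By the identity theorem, $e^{\omega_1t+c_1}\mapsto z_1$ and $\psi\mapsto\Psi$ therefore define an embedding of the differential field $\CC(e^{\omega_1t},\psi,\psi',\dots)\subset\Omega$ into $\Kcal_d$. Extend it to the algebraic closure $\Kcal^0\subset\Omega$, and let $\Ecal^0$ be the preimage of $\Ecal_d$. Then $(\Ecal^0,\Kcal^0)$ is a closed pair, and $1\in I(\Ecal^0)$.

Let $\theta_0=t,\theta_1,\dots,\theta_n$ generate an elementary tower which contains $\psi$. Put $\Ecal^{k+1}=\overline{\Ecal^k(\theta_k)}$ and $\Kcal^{k+1}=\overline{\Kcal^k(\theta_k)}$. At each step, either $\theta_k\in\Ecal^k$ and nothing changes, or Lemma~\ref{lem:step} applies. Hence all these pairs are closed, and $\Ecal^{k+1}\cap\Kcal^k=\Ecal^k$. We conclude that $\psi\in\Ecal^{n+1}\cap\Kcal^0=\Ecal^0$, that is, $\Psi\in\Ecal_d$.
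\end{proof}

Next we describe Toda orbits near $t=-\infty$, for an arbitrary positive definite $C$. For $\omega\in(0,\infty)^d$, let $D=\sum_i\omega_iz_i\partial_{z_i}$. The equations
\begin{equation}\label{eq:Phi}
D^2\Phi_j=z_j\exp\bigl(-(C\Phi)_j\bigr),\qquad\Phi_j(0)=0,\qquad j=1,\dots,d,
\end{equation}
determine a unique formal power series $\Phi$, by recursion on the degree.

\begin{lemma}\label{lem:scatter}
The series $\Phi$ converges near $0$. All solutions of $\ddot y=-Ce^y$ are analytic on $\re$, and they are exactly the continuations of
\begin{equation}\label{eq:scatter}
y(t)=\omega t+c-C\Phi(e^{\omega t+c}),\qquad t\text{ near }-\infty,
\end{equation}
with $(\omega,c)\in(0,\infty)^d\times\re^d$. The map $(\omega,c)\mapsto(y(0),\dot y(0))$ is smooth.
\end{lemma}

\begin{proof}
Allow $\omega$ to be complex with positive real parts. For the submultiplicative norm $\sum_n|\Psi_n|r^{|n|}$, the operator $D^{-2}$ on series without constant term has norm at most $(\min_i\operatorname{Re}\omega_i)^{-2}$. So for small $r$, locally uniformly in $\omega$, \eqref{eq:Phi} is a fixed point equation for a contraction of the unit ball. Hence $\Phi$ is holomorphic in $(\omega,z)$. Formula \eqref{eq:scatter} defines a solution which depends smoothly on $(\omega,c)$.

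Now let $y$ be any solution. The energy $\frac12\dot y^\top C^{-1}\dot y+\sum_ie^{y_i}$ is conserved, so $\dot y$ is bounded and $y$ is global. Since $e^y=-C^{-1}\ddot y$, each $e^{y_i}$ is integrable. It tends to zero at $-\infty$ because $y_i$ is Lipschitz. Moreover, $\omega=\lim_{t\to-\infty}\dot y(t)$ exists and has nonnegative entries.

Suppose that $J=\{i\mid\omega_i=0\}$ is not empty. For $i\notin J$ we have $e^{y_i}=O(e^{\eta t})$ as $t\to-\infty$, with some $\eta>0$. The partial energy $\frac12\dot y_J^\top(C_{JJ})^{-1}\dot y_J+\sum_{i\in J}e^{y_i}$ tends to zero at $-\infty$, and its derivative is $-\dot y_J^\top(C_{JJ})^{-1}C_{JJ^c}e^{y_{J^c}}=O(e^{\eta t})$. Thus $e^{y_i}=O(e^{\eta t})$ also for $i\in J$, which contradicts $y_i(t)=o(|t|)$.

Hence all $\omega_i$ are positive, and $y=\omega t+c-C\phi$ for some $c$, where $\phi(t)=\int_{-\infty}^t(t-s)e^{y(s)}\dd s$. Near $-\infty$, both $\phi$ and $\Phi(e^{\omega t+c})$ are bounded solutions of $\phi(t)=\int_{-\infty}^t(t-s)e^{\omega s+c-C\phi(s)}\dd s$. They coincide, because on bounded sets the right-hand side is contractive for the supremum norm over $(-\infty,t_1]$ when $t_1$ is sufficiently negative.
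\end{proof}

\begin{proof}[Proof of Theorem~\ref{thm:nec}]
Call $\omega$ \emph{resonant} if its entries are rationally dependent, or if $\omega_j/\omega_i+N_{ij}\in\mathbb Z$ for some $i\ne j$. The pairs $(\omega,c)$ with resonant $\omega$ lie in countably many hyperplanes. By Lemmas~\ref{lem:toda} and~\ref{lem:scatter}, the parameters $(a,w)=(\dot y(1),Ke^{y(0)}/(m-1))$ of a candidate are a smooth function of $(\omega,c)$ on the open set $\{m>1\}\subset\re^{2d}$. Such a map sends null sets to null sets. Hence, for almost every $(a,w)$, no candidate has a resonant $\omega$.

Fix a candidate with nonresonant $\omega$. Then $f_h=C^{-1}(\dot y-a)$ is analytic on $\re$, and
\begin{equation}\label{eq:fseries}
f_h(t)=C^{-1}(\omega-a)-(D\Phi)(e^{\omega t+c}),\qquad t\text{ near }-\infty .
\end{equation}
Let $i\ne j$ and $\kappa=C_{ii}/(2\omega_i^2)$. On the $i$-th coordinate axis, with coordinate $z$, the system \eqref{eq:Phi} is solved by $\Phi_i=(2/C_{ii})\log(1+\kappa z)$ and $\Phi_l=0$ for $l\ne i$. By uniqueness of the formal solution, on this axis
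\[
e^{-(C\Phi)_i}=(1+\kappa z)^{-2},\qquad e^{-(C\Phi)_j}=(1+\kappa z)^{N_{ij}} .
\]
Write $[\Psi]$ for the restriction of $\partial_{z_j}\Psi$ to the $i$-th axis, so that $[D\Psi]=(\omega_j+\omega_iz\partial_z)[\Psi]$. By \eqref{eq:Phi}, the functions $q=[D\Phi_j]$ and $v=[(C\Phi)_i]$ satisfy
\begin{align}
(\omega_j+\omega_iz\partial_z)q&=(1+\kappa z)^{N_{ij}},\label{eq:q}\\
(\omega_j+\omega_iz\partial_z)^2v&=C_{ij}(1+\kappa z)^{N_{ij}}-C_{ii}z(1+\kappa z)^{-2}v.\label{eq:v}
\end{align}

(a) Let $f_h$ be elementary at some point. By \eqref{eq:fseries} and Proposition~\ref{prop:coeff}, with the variables relabeled, $q$ is elementary at some point $z>0$. Put $\rho=\omega_j/\omega_i$ and $N=N_{ij}$. By \eqref{eq:q}, $\omega_iz^\rho q$ is an antiderivative of $z^{\rho-1}(1+\kappa z)^N$. After rescaling $z$, we see that $\theta/z$ has an elementary antiderivative, where $\theta=z^\rho(1+z)^N$.

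We now argue as in Chebyshev's theorem on binomial integrals. By Theorem~\ref{thm:liouville}, $\theta/z\in I(\CC(z,\theta))$. Since $\rho$ is irrational, $\theta$ is transcendental over $\CC(z)$, and we may expand in $\CC(z)((\theta))$. There the derivation preserves each space $\CC(z)\theta^k$, and every logarithmic derivative is the sum of a derivative and an element of $\CC(z)$. Comparing the coefficients of $\theta$ gives $\theta/z=(R\theta)'$ for some $R\in\CC(z)$, that is,
\[
zR'+\Bigl(\rho+\frac{Nz}{1+z}\Bigr)R=1 .
\]
This equation excludes poles of $R$ outside $\{0,-1,\infty\}$. There is no pole at $0$ because $\rho\notin\mathbb Z$, and none at $\infty$ because $\rho+N\notin\mathbb Z$. Let $k$ be the order of $R$ at $-1$. If $k\ge1$, then $R$ is a constant with a zero, which is impossible. So $k\le0$, and the coefficient of $(1+z)^{k-1}$ on the left must vanish. This gives $N=-k\in\na_0$. As $i\ne j$ were arbitrary, $C$ is of Dynkin type.

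(b) Let the network have the nonlinear nodes $u_k=\tanh x_k$, $k=1,\dots,n$. Each $x_k$ and each component of $f_h$ is a real linear combination of $1,t,u_1,\dots,u_n$. By (a), $C$ is of Dynkin type. By \eqref{eq:tau}, $f_h$ is then a rational function of finitely many exponentials $e^{\mu t}$ with $\mu\in\re$.

We first make the network shallow. Let $\Gamma$ be the additive group generated by these functions $\mu t$ and by the functions $2(x_k-x_k(0))$. Both $\Gamma$ and $\Gamma/(\Gamma\cap\re t)$ are finitely generated and torsion-free. So $\Gamma$ has a basis $\gamma_1,\dots,\gamma_r$ whose first $r_0$ elements are a basis of $\Gamma\cap\re t$. Put $E_l=e^{\gamma_l}$. Then
\[
u_k=\frac{e^{2x_k(0)}E^{p_k}-1}{e^{2x_k(0)}E^{p_k}+1}
\]
for some multi-indices $p_k\in\mathbb Z^r$. In particular, every $\gamma_l$ lies in $\CC(t,E_1,\dots,E_r)$. By Theorem~\ref{thm:ax}, $t,E_1,\dots,E_r$ are algebraically independent. The equality of our two expressions for $f_h$ is therefore an identity of rational functions in these variables, and one side involves only $E_1,\dots,E_{r_0}$. We may substitute $E_l=1$ for $l>r_0$, since no denominator becomes zero. This turns $u_k$ into $\tanh(\lambda_kt+x_k(0))$ with $\lambda_k\in\re$. Hence $f_h$ is the sum of an affine function and a shallow $\tanh$ network with $n$ nodes.

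Expanding this network at $-\infty$, we see that all exponents which occur in \eqref{eq:fseries} lie in $\bigcup_k2|\lambda_k|\na_0$. So at most $n$ of the positive exponents can be pairwise incommensurable. The exponents $\omega_1,\dots,\omega_d$ all occur, which gives $n\ge d$. The numbers $\omega_j+k\omega_i$, $k\in\na_0$, are pairwise incommensurable as well. Hence only finitely many of them occur, and $v$ is a polynomial for all $i\ne j$.

Suppose that $C_{ij}\ne0$ for some $i\ne j$. The positive integers $N_{ij}$ and $N_{ji}$ have product $4C_{ij}^2/(C_{ii}C_{jj})<4$, so we may assume that $N_{ij}=1$. By \eqref{eq:v}, $v$ is then nonzero and divisible by $(1+\kappa z)^2$. The left-hand side of \eqref{eq:v} has degree $\deg v\ge2$, while the right-hand side has degree at most $\deg v-1$. This contradiction shows that $C$ is diagonal.
\end{proof}

\end{document}
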